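\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\renewcommand{\phi}{\varphi}

\title{On MSR Subspace Families of $m$-Spaces for Arbitrary $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The largest known minimum storage regenerating (MSR) subspace families of
  $m$-spaces in $\Ff_q^{rm}$ are tensor products. They have $(r+1)\log_r(rm)$
  members and require $m$ to be a power of $r$. We show that, for $q \geq 3$,
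  this size is attained up to an error of $O(r \log_r\log_r(rm) + r)$ for
  \emph{every} $m$. As a consequence, over sufficiently large fields, MSR codes
  with $n$ nodes, dimension $k$ and $d=k+s-1$ helpers exist for every
  sub-packetization which is a multiple of $s$ and at least $2t^3s^{t+4}$,
  where $t=\lceil n/(s+1)\rceil$. We also show that an MSR subspace family of
  $3$-spaces in $\Ff_q^6$ has at most $5$ members, and that this is tight for
  $q \geq 3$. The previous bound was $9$.
\end{abstract}

\section{Introduction}

A \textit{minimum storage regenerating (MSR) code} keeps a vector of length $\ell$
on each node of a storage system and rebuilds a lost node with the smallest
possible download. The number $\ell$ is its \textit{sub-packetization}.
How many nodes are possible for a given $\ell$ is essentially a question about
subspaces, cf.~\cite{AG2021,TWB2014}. The best constructions for long codes are
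tensor powers, so they exist only for very special $\ell$. Here we show that this
restriction can be removed at almost no cost.

Let $r \geq 2$ and $\ell = rm$. A family $S_1, \ldots, S_k$ of $m$-spaces of
$\Ff_q^\ell$ is an \textit{$(\ell,r)$-MSR subspace family} if there are
$g_{j,1}, \ldots, g_{j,r-1} \in \GL(\ell,q)$ for each $j$ such that
\[
  S_j \oplus g_{j,1}S_j \oplus \cdots \oplus g_{j,r-1}S_j = \Ff_q^\ell
  \qquad\text{and}\qquad g_{j,b}S_i = S_i \text{ for all $b$ and all $i \neq j$}.
\]
For $r=2$ we abbreviate $g_{j,1}$ to $g_j$. The family has \textit{optimal access}
if its members are coordinate subspaces with respect to one basis.
Let $K_q(\ell,r)$ be the largest size of an $(\ell,r)$-MSR subspace family, and let
$K_q^{\mathrm{acc}}(\ell,r)$ be the largest size of one with optimal access.
Subspaces of dimension $1$, $2$, $3$ are \textit{points}, \textit{lines},
\textit{planes}, and \textit{disjoint} subspaces are those with trivial intersection.

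Wang, Tamo and Bruck \cite{WTB2016} constructed families of size $(r+1)t$ for
$\ell = r^t$. Alrabiah and Guruswami \cite{AG2021} showed that the same subspaces
work for all $q \geq 3$. They also proved $K_q(\ell,r) = O(r \log \ell)$ and
conjectured that $K_q(\ell,r) \leq (r+1)\log_r \ell + O(1)$.
Ihringer \cite{Ihringer2023} showed that $K_q(4,2) \leq 6$, with equality only for
the tensor product. For planes in $\Ff_q^6$, where no such product is available,
he obtained the bound $9$ and suggested that a finer analysis is possible.

Direct sums of the tensor product give $(r+1)t$ members only if $r^t$ divides $\ell$.
For $r=2$ and $m$ odd, they give three members, however large $m$ is.
The constructions that we know for other $\ell$ are much shorter than the tensor
product. The Reed--Solomon codes of \cite{TYB2017} have $n$ nodes and
$\ell = \exp(\Theta(n \log n))$. The codes of Duursma and Wang \cite{DW2023},
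see also \cite{WML2026}, have dimension $pr+1$ and $\ell = \binom{pr}{p}$, subject
to a determinant condition. For $r=2$ this dimension is about $\log_2 \ell$ rather
than $3\log_2\ell$. So one could hope for much better upper bounds when $m$ is odd
or prime. Our main result rules this out.

\begin{Theorem}\label{thm:main}
  Let $q \geq 3$, $r \geq 2$ and $t \geq 1$. For every multiple $\ell$ of $r$ with
  \[ \ell \geq 2t^3 r^{t+4} \]
  there is an $(\ell,r)$-MSR subspace family of size $(r+1)t$ over $\Ff_q$.
  It contains a subfamily of size $rt$ with optimal access.
\end{Theorem}

\begin{Corollary}\label{cor:asym}
  Let $q \geq 3$ and $r \geq 2$, let $\ell$ be any positive multiple of $r$, and put
  $\Lambda = \log_r \ell - 3\log_r\log_r \ell - 6$. Then
  \[
    K_q(\ell,r) \geq (r+1)\Lambda
    \qquad\text{and}\qquad
    r\Lambda \leq K_q^{\mathrm{acc}}(\ell,r) \leq r \log_r \ell.
  \]
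\end{Corollary}

The last inequality is due to Tamo, Wang and Bruck \cite[Theorem 13]{TWB2014}.
Thus $K_q^{\mathrm{acc}}(\ell,r) \sim r\log_r\ell$ along all multiples of $r$.
We do not prove the conjecture of \cite{AG2021}, but we see that its leading term
cannot be lowered on any infinite set of multiples of $r$.

In the first case which is not a tensor power, we determine the maximum.

\begin{Theorem}\label{thm:planes}
  An MSR subspace family of planes in $\Ff_q^6$ has at most five members.
  For $q \geq 3$ we have $K_q(6,2) = 5$.
\end{Theorem}

We now translate these results to codes. An \textit{$(n,k,\ell)$-MDS array code}
is a $k\ell$-dimensional subspace of $(\Ff_q^\ell)^n$ in which any $k$ of the $n$
nodes determine the codeword. Let $k<d<n$ and $s = d-k+1$. The code is
\textit{MSR for $d$ helpers} if each node can be recovered from any $d$ other nodes,
each of which sends $\ell/s$ linear combinations of its symbols. So $s$ has to
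divide $\ell$. The code has \textit{optimal access} if the helpers send $\ell/s$ of
their symbols unchanged. Li, Wang, Hu and Ye \cite{LWHY2023} construct such codes
for $\ell = s^{\lceil n/(s+1)\rceil}$, and with optimal access for
$\ell = s^{\lceil n/s \rceil}$. Beyond a polynomial factor, every multiple of $s$ occurs.

\begin{Corollary}\label{cor:codes}
  Let $1 \leq k<d<n$, $s = d-k+1$ and $t = \lceil n/(s+1) \rceil$. Let
  $\ell \geq 2t^3s^{t+4}$ be a multiple of $s$. Over every sufficiently large finite
  field there is an $(n,k,\ell)$-MDS array code which is MSR for $d$ helpers.
  The same holds with optimal access if we take $t = \lceil n/s \rceil$.
\end{Corollary}

Conversely, an $(n,k,\ell)$-MDS array code which is MSR for $n-1$ helpers yields an
$(\ell,n-k)$-MSR subspace family of size $k-1$, see \cite[Theorem 2]{TWB2014} and
\cite[Proposition 2]{AG2021}. Hence Theorem \ref{thm:planes} gives $k \leq 6$ when
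$n=k+2$ and $\ell=6$.

\section{Constructions}

Throughout this section $q \geq 3$ and $r \geq 2$. Our plan is to delete $r$
dimensions from the tensor product. This destroys the maps $g_{j,b}$. We restore
them by adding direct summands which leave the dimension unchanged modulo $r^t$.

A \textit{configuration} on an index set $I$ is a vector space $V$ with subspaces
$S_i(V)$, $i \in I$. A linear map $\phi: V \to V'$ between configurations
\textit{respects} $i$ if $\phi S_i(V) \subseteq S_i(V')$. It is a \textit{$J$-map}
if it respects all $i \notin J$. We call $V$ \textit{movable at $j$} if
$\dim S_j(V) = \dim(V)/r$ and there are invertible $\{j\}$-maps
$g_1, \ldots, g_{r-1}$ of $V$ with $V = S_j(V) + \sum_b g_b S_j(V)$.
An \textit{MSR configuration} is one which is movable at every index. Its subspaces
form an MSR subspace family.

Direct sums of configurations on $I$ are taken index by index, and they preserve
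being movable at $j$. Deleting indices from an MSR configuration leaves an MSR
configuration. If $V$ and $V'$ are MSR configurations on disjoint index sets, then so
is $V \otimes V'$ with the subspaces $S_i(V) \otimes V'$ and $V \otimes S_{i'}(V')$.

\subsection{The Tensor Product}

Let $E = \Ff_q^r$ have the basis $e_1, \ldots, e_r$, and put
$e_0 = -(e_1 + \cdots + e_r)$. We regard $E$ as a configuration on $\{0, \ldots, r\}$
with $S_a(E) = \<e_a\>$. For distinct $a, b \in \{0, \ldots, r\}$ define linear maps by
\begin{align*}
  \pi_{a,b}&: \quad e_a \mapsto -e_b, \quad e_b \mapsto e_b, \quad e_c \mapsto 0,\\
  \tau_{a,b}&: \quad e_a \mapsto e_b, \quad e_b \mapsto e_a, \quad e_c \mapsto e_c,
\end{align*}
where $c \neq a,b$. Both are compatible with the relation $e_0 + \cdots + e_r = 0$.
The projection $\pi_{a,b}$ is an $\{a\}$-map, and $\tau_{a,b}$ is an $\{a,b\}$-map.
For $c \geq 1$, the $\{0\}$-map $p_c := \pi_{0,c}$ is the coordinate projection onto $\<e_c\>$.

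\begin{Example}[\cite{WTB2016}, {\cite[Appendix A]{AG2021}}]\label{ex:tensor}
  Let $\lambda \in \Ff_q \setminus \{0,-1\}$. The $\{a\}$-map $1+\lambda\pi_{a,b}$ is
  invertible and sends $e_a$ to $e_a - \lambda e_b$. Using $r-1$ values of $b$, we see
  that $E$ is movable at $a$. Hence $P_t := E^{\otimes t}$ is an MSR configuration on
  \[ I_t := \{1, \ldots, t\} \times \{0, \ldots, r\}, \]
  where $S_{(u,a)}(P_t)$ consists of the tensors whose $u$-th factor is $e_a$.
\end{Example}

For an endomorphism $\phi$ of $E$, let $\phi^{(u)}$ be $\phi$ applied to the $u$-th
factor of $P_t$. If $\phi$ is a $J$-map, then $\phi^{(u)}$ is a
$(\{u\} \times J)$-map. We identify a \textit{word} $a_1 \cdots a_t$ over
$\{1, \ldots, r\}$ with the basis vector $e_{a_1} \otimes \cdots \otimes e_{a_t}$.
A configuration on $I_t$ is \textit{monomial} if it has a basis with respect to which
the $rt$ subspaces with indices $(u,a)$, $a \neq 0$, are coordinate subspaces.
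The words show that $P_t$ is monomial. Direct sums and tensor products of monomial
configurations are monomial.

\subsection{Relays}

Fix $t$ and write $P = P_t$, $I = I_t$. Let $i,j \in I$ be distinct and let
$1 \leq b \leq r-1$. A \textit{relay} for $(j,i,b)$ is a direct sum
\[ X \oplus Y_1 \oplus \cdots \oplus Y_{r-1} \]
of $r$ copies of the vector space $P$, with $S_j = X$ and $S_i = Y_b$. For
$h \neq i,j$, the subspace $S_h$ is the sum of the $r$ copies of $S_h(P)$.
This is the tensor product of $E$, with two of its points, and $P$, with the indices
$i,j$ deleted. So a relay is a monomial MSR configuration of dimension $r^{t+1}$.

The purpose of a relay is that every map out of $X$ and every map into $Y_b$ respects $i$.
This lets us use maps which respect hardly any index, provided that they can be
computed in steps each of which violates only a few.

Let $M$ be a configuration on $I$ and let $j \in I$. A \textit{$j$-route of length $L$}
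consists of indices $i_1, \ldots, i_L \in I \setminus \{j\}$, not necessarily distinct, and
\begin{enumerate}[(a)]
  \item $\{j,i_\nu\}$-maps $\alpha_\nu: M \to P$ and $\beta_\nu: P \to M$ for $1 \leq \nu \leq L$,
  \item $\{j,i_{\nu-1},i_\nu\}$-maps $\gamma_\nu: P \to P$ for $2 \leq \nu \leq L$.
\end{enumerate}
The route \textit{computes} the endomorphism
\[
  \theta = \sum_{\nu=1}^L \beta_\nu z_\nu \quad \text{of $M$,}
  \qquad\text{where } z_1 = \alpha_1 \text{ and } z_\nu = \alpha_\nu + \gamma_\nu z_{\nu-1}.
\]
The next proof realizes $\theta$ as a Schur complement. This is the linearization
trick familiar from Higman \cite{Higman1940} and Valiant \cite{Valiant1979}.

\begin{Lemma}\label{lem:relay}
  Let $\dim S_j(M) = \dim(M)/r$. Suppose that $\theta_1, \ldots, \theta_{r-1}$ are
  computed by $j$-routes of length $L$ and that $M = S_j(M) + \sum_b \theta_b S_j(M)$.
  Then there is a direct sum $R$ of $(r-1)L$ relays such that $M \oplus R$ is movable at $j$.
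\end{Lemma}
\begin{proof}
  We mark the data of the route for $\theta_b$ with a superscript $b$. For each pair
  $(b,\nu)$ take a relay $X^{b,\nu} \oplus Y_1^{b,\nu} \oplus \cdots \oplus Y_{r-1}^{b,\nu}$
  for $(j, i_\nu^b, b)$. Let $R$ be the sum of these relays, and put $V = M \oplus R$.
  For $1 \leq c \leq r-1$, let $N_c$ be the endomorphism of $V$ whose only nonzero blocks are
  \begin{align*}
    1 &: X^{b,\nu} \to Y_c^{b,\nu} \quad (\text{all } b, \nu), &
    -\alpha_\nu^c &: M \to Y_c^{c,\nu} \quad (\text{all } \nu),\\
    -\gamma_\nu^c &: X^{c,\nu-1} \to Y_c^{c,\nu} \quad (\nu \geq 2), &
    \beta_\nu^c &: X^{c,\nu} \to M \quad (\text{all } \nu).
  \end{align*}

  Let $h \neq j$. The subspace $S_h(V)$ is the sum of its intersections with $M$ and
  with the copies of $P$, so we can check block by block that $N_c$ respects $h$.
  If $h = i_\nu^b$, then $S_h(V) \cap X^{b,\nu} = 0$ and $Y_b^{b,\nu} \subseteq S_h(V)$.
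  Hence all blocks which start at $X^{b,\nu}$ or end at $Y_b^{b,\nu}$ respect $h$.
  If $h \neq i_\nu^b$, then every summand of this relay carries the subspace $S_h(P)$.
  Together with (a) and (b), this shows that $N_c$ is a $\{j\}$-map.

  Let $X$ be the sum of all $X^{b,\nu}$, and let $Y$ be the sum of all $Y_c^{b,\nu}$.
  Then $N_cX \subseteq M \oplus Y$, $N_cM \subseteq Y$ and $N_cY = 0$. So $N_c$ is
  nilpotent, and $g_c := 1+N_c$ is an invertible $\{j\}$-map.

  The space $S_j(V) = S_j(M) \oplus X$ has dimension $\dim(V)/r$. Therefore it remains
  to show that $v_1, \ldots, v_{r-1} \in S_j(V)$ and $\sum_c N_c v_c \in S_j(V)$ imply
  $v_1 = \cdots = v_{r-1} = 0$. Let $s_c \in S_j(M)$ and $x_c^{b,\nu} \in X^{b,\nu}$ be
  the components of $v_c$. The component of $\sum_c N_cv_c$ in $Y_c^{b,\nu}$ vanishes.
  For $b \neq c$ this says that $x_c^{b,\nu} = 0$. For $b=c$ it says that
  \[
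    x_c^{c,1} = \alpha_1^c s_c \qquad\text{and}\qquad
    x_c^{c,\nu} = \alpha_\nu^c s_c + \gamma_\nu^c x_c^{c,\nu-1},
  \]
  so $x_c^{c,\nu} = z_\nu^c s_c$. Hence the component in $M$ equals
  $\sum_c \theta_c s_c$, and it lies in $S_j(M)$. By assumption,
  $(s_c)_c \mapsto \sum_c \theta_c s_c$ maps $S_j(M)^{r-1}$ onto $M/S_j(M)$.
  These spaces have the same dimension, so all $s_c$ are zero. Then all $v_c$ are zero.
\end{proof}

\subsection{Deleting the Constant Words}

Let $t \geq 2$. Let $F_0 \subseteq P$ be spanned by the constant words $cc\cdots c$ with
$1 \leq c \leq r-1$. Let $F_1 \supseteq F_0$ be spanned by all words except $rr \cdots r$. Put
\[
  M = F_1/F_0, \qquad S_i(M) = \big((S_i(P) \cap F_1) + F_0\big)/F_0 \quad (i \in I).
\]
The nonconstant words form a basis of $M$, so $\dim M = r^t - r$. For $a \neq 0$, the
subspace $S_{(u,a)}(M)$ is spanned by the $r^{t-1}-1$ nonconstant words with $u$-th
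letter $a$. In particular, $M$ is monomial. Note that a $J$-map of $P$ which kills $F_0$
induces a $J$-map $M \to P$, and that a $J$-map of $P$ with image in $F_1$ induces a
$J$-map $P \to M$.

\begin{Lemma}\label{lem:route}
  For every $j \in I$, this $M$ satisfies the assumptions of Lemma \ref{lem:relay}
  with $L = 4t-2$.
\end{Lemma}
\begin{proof}
  We have $F_1 = \ker f^{\otimes t}$, where $f$ is the $r$-th coordinate function of $E$.
  The map $\tau_{0,r}$ fixes $e_1, \ldots, e_{r-1}$ and satisfies $f\tau_{0,r} = -f$.
  So $\tau_{0,r}^{\otimes t}$ preserves $F_0$ and $F_1$, and it exchanges the indices
  $(u,0)$ and $(u,r)$ for all $u$. Permutations of the tensor factors also preserve $F_0$
  and $F_1$. Hence we may assume that $j = (1,a)$ with $a \neq 0$. Then
  $\dim S_j(M) = \dim(M)/r$, and $S_j(M)$ is spanned by the nonconstant words $aw$.

  Let $b$ be one of the $r-1$ letters different from $a$. For a word $w$, let $w'$ arise
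  from $w$ by exchanging the letters $a$ and $b$. It suffices to find a route which
  computes a map $\theta$ with
  \begin{equation}\label{eq:goal}
    \theta(aw) = bw' \qquad \text{for every nonconstant word } aw,
  \end{equation}
  because the words $bw'$ are precisely the nonconstant words which start with $b$.
  The route has three parts. We list the index and the maps $\alpha, \beta, \gamma$ of
  each step; an unlisted $\alpha$ or $\beta$ is zero.

  \smallskip\noindent\textit{Leaving $M$.}
  For $u = 2, \ldots, t$ take a step with index $(u,0)$ and
  \[ \alpha = \pi_{a,0}^{(1)}(1-p_a)^{(u)}, \qquad \gamma = p_a^{(u)}, \]
  where $\gamma$ is omitted for $u=2$. Both are $\{j,(u,0)\}$-maps. The first factor of
  $\alpha$ kills $cc\cdots c$ for $c \neq a$, and the second one kills $aa\cdots a$.
  So $\alpha$ is defined on $M$. By induction, after the step for $u$ we have
  $z = \pi_{a,0}^{(1)}(1 - p_a^{(2)} \cdots p_a^{(u)})$. As $aw$ is not constant, at the
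  end of this part $z(aw) = -e_0 \otimes w$.

  \smallskip\noindent\textit{Exchanging letters.}
  Take a step with index $(1,0)$ and $\gamma = 1$, followed by a step with index $(1,b)$
  and $\gamma = \tau_{0,b}^{(1)}$. Then, for $u = 2, \ldots, t$, take a step with index
  $(u,a)$ and $\gamma = 1$, followed by a step with index $(u,b)$ and
  $\gamma = \tau_{a,b}^{(u)}$. Each transposition violates only the index of its own step
  and that of the step before. At the end of this part $z(aw) = -bw'$.

  \smallskip\noindent\textit{Returning to $M$.}
  For $u = 2, \ldots, t$ take a step with index $(u,0)$ and
  \[
    \beta = -\pi_{a,b}^{(1)}(1-p_b)^{(u)}, \qquad
    \gamma = \begin{cases} 1 & \text{if } u = 2,\\ p_b^{(u-1)} & \text{if } u > 2.\end{cases}
  \]
  Here $\gamma$ violates at most the index of the previous step, and $\beta$ is a
  $\{j,(u,0)\}$-map. The image of $\beta$ is spanned by words with first letter $b$ and
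  $u$-th letter different from $b$, so it lies in $F_1$.

  \smallskip
  No step has the index $j$, and there are $(t-1) + 2t + (t-1)$ steps. Since
  $\pi_{a,b}e_b = e_b$ and $bw'$ is not constant,
  \[
    \theta(aw) = \sum_{u=2}^t (1-p_b)^{(u)} p_b^{(u-1)} \cdots p_b^{(2)} (bw')
    = (1 - p_b^{(2)} \cdots p_b^{(t)})(bw') = bw'.
  \]
  This is \eqref{eq:goal}.
\end{proof}

\begin{Proposition}\label{prop:Q}
  For every $t \geq 2$ there is a monomial MSR configuration $Q_t$ on $I_t$ with
  $\dim Q_t \equiv -r \pmod{r^t}$ and $\dim Q_t \leq 4t^2r^{t+3}$.
\end{Proposition}
\begin{proof}
  By Lemma \ref{lem:relay} and Lemma \ref{lem:route}, for each $j \in I_t$ there is a sum
  $R_j$ of $(r-1)(4t-2)$ relays such that $M \oplus R_j$ is movable at $j$.
  Put $Q_t = M \oplus \bigoplus_{j} R_j$. Every relay is movable at every index, so $Q_t$
  is movable at every $j$. All summands are monomial, and
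  \[ \dim Q_t = r^t - r + (r^2-1)\,t\,(4t-2)\,r^{t+1}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  For $t=1$ take $\ell/r$ copies of $E$. Let $t \geq 2$. For $2 \leq u \leq t$, the product
  $Q_u \otimes E^{\otimes (t-u)}$ is a monomial MSR configuration on $I_t$.
  Its dimension $\ell_u$ satisfies
  \[ \ell_u \equiv -r^{t-u+1} \pmod{r^t}, \qquad \ell_u \leq 4u^2r^{t+3}. \]
  As $r$ divides $\ell$, there are digits $c_2, \ldots, c_t \in \{0, \ldots, r-1\}$ with
  $-\ell \equiv \sum_u c_u r^{t-u+1} \pmod{r^t}$. Put $\ell' = \sum_u c_u\ell_u$.
  Then $\ell' \equiv \ell \pmod{r^t}$ and
  \[ \ell' \leq 4r^{t+4}\sum_{u=2}^t u^2 \leq 2t^3r^{t+4} \leq \ell. \]
  Take the direct sum of $c_u$ copies of $Q_u \otimes E^{\otimes(t-u)}$ for each $u$ and
  $(\ell-\ell')/r^t$ copies of $P_t$. This is a monomial MSR configuration on $I_t$ of
  dimension $\ell$.
\end{proof}

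The lower bounds in Corollary \ref{cor:asym} follow with $t = \lfloor \Lambda \rfloor + 1$.
Indeed, they are trivial if $\Lambda < 0$. Otherwise $1 \leq t \leq \log_r \ell$ and
$r^{t+5} \leq \ell/(\log_r\ell)^3$, so $2t^3r^{t+4} \leq \ell$.

\subsection{Codes}

We pass from subspaces to codes by the usual choice of generic coefficients,
cf.~\cite{WTB2016}.

\begin{proof}[Proof of Corollary \ref{cor:codes}]
  Theorem \ref{thm:main} provides an $(\ell,s)$-MSR subspace family $S_1, \ldots, S_n$,
  with optimal access if $t = \lceil n/s \rceil$. Put $m = \ell/s$ and $g_{j,0} = 1$.
  Our code consists of all tuples $(c_1, \ldots, c_n)$ of row vectors with
  \[
    \sum_{j=1}^n c_j H_{a,j} = 0 \quad (1 \leq a \leq n-k),
    \qquad\text{where } H_{a,j} = \sum_{b=0}^{s-1} \lambda_{a,j,b}\, g_{j,b}.
  \]
  It is an $(n,k,\ell)$-MDS array code if, for each set $J$ of $n-k$ nodes, the block
  matrix $(H_{a,j})$ with $j \in J$ is invertible. Its determinant is a nonzero polynomial
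  in the $\lambda_{a,j,b}$, as the matrix can be specialized to the identity.

  Let the columns of $T_i$ be a basis of $S_i$, consisting of unit vectors in the case of
  optimal access. To repair node $i$, helper $j$ sends $c_jT_i$. For $j \neq i$ we have
  $H_{a,j}T_i = T_iA_{a,j}$ for some $m \times m$ matrix $A_{a,j}$ which depends linearly
  on the $\lambda_{a,j,b}$. Thus
  \[ c_iH_{a,i}T_i + \sum_{j \neq i} (c_jT_i)A_{a,j} = 0 \qquad (1 \leq a \leq n-k). \]
  The unknowns are $c_i$ and the vectors $c_jT_i$ of the $n-k-s$ other nodes which do not
  help. So this is a square system of order $(n-k)m$. Specialize $H_{a,i} = g_{i,a-1}$ for
  $a \leq s$, put $H_{s+\nu,j} = 1$ for the $\nu$-th of these other nodes $j$, and set the
  remaining $H_{a,j}$ to zero. The system becomes block diagonal, with identity blocks and
  the invertible block $(T_i \mid g_{i,1}T_i \mid \cdots \mid g_{i,s-1}T_i)$.
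  So its determinant is a nonzero polynomial as well.

  The product of all these determinants has degree bounded in terms of $n$ and $\ell$.
  For large $q$ it does not vanish at some choice of the $\lambda_{a,j,b}$ in $\Ff_q$.
\end{proof}

\subsection{Five Planes}

\begin{Example}\label{ex:five}
  Let $x_1, x_2, x_3, y_1, y_2, y_3$ be a basis of $\Ff_q^6$, with subscripts read modulo $3$,
  and let $\lambda \in \Ff_q \setminus \{0,1\}$. Put
  \begin{align*}
    &S_i = \< x_i, y_i, x_{i+1}+y_{i+1} \> \quad (i = 1,2,3),
    &&S_4 = \< x_1,x_2,x_3 \>, &&S_5 = \< y_1,y_2,y_3 \>.
  \end{align*}
  For $i \leq 3$, let $g_i$ act by
  \[ x_i \mapsto x_i + x_{i-1}, \qquad y_i \mapsto y_i + y_{i-1}, \qquad y_{i+1} \mapsto \lambda y_{i+1}, \]
  and fix the other three basis vectors. Then $g_i$ fixes the other four planes, and
  $S_i + g_iS_i$ contains $x_{i-1}$, $y_{i-1}$ and $y_{i+1}$, so it is the whole space.
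  Let $g_4$ fix each $x_i+y_i$ and multiply each $y_i$ by $\lambda$. It fixes
  $S_1, S_2, S_3, S_5$ and sends $x_i$ to $x_i + (1-\lambda)y_i$. Define $g_5$ in the same
  way with $x$ and $y$ exchanged. This is an MSR subspace family of five planes.
\end{Example}

\section{Upper Bounds}

Now $q$ is arbitrary. We start with a standard observation, cf.~\cite[Lemma 11]{TWB2014}.

\begin{Lemma}\label{lem:inv}
  Let $S_1, \ldots, S_k$ be an $(\ell,r)$-MSR subspace family. If a subspace $U$ is fixed by
  $g_{j,1}, \ldots, g_{j,r-1}$, then $\dim(U \cap S_j) \leq \dim(U)/r$. In particular, any
  $h$ members meet in a subspace of dimension at most $\ell/r^h$.
\end{Lemma}
\begin{proof}
  The space $U \cap S_j$ and its $r-1$ images form a direct sum inside $U$.
  For the second claim, use induction and let $U$ be the intersection of $h-1$ members.
\end{proof}

So a nonzero vector lies in at most $\log_r\ell$ members. For a family with optimal access,
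counting incidences with the basis vectors gives $k\ell/r \leq \ell\log_r\ell$. This is the
argument of \cite{TWB2014}, and it completes the proof of Corollary \ref{cor:asym}.

\subsection{\texorpdfstring{Case $r=2$ and $m=3$}{Case r=2 and m=3}}

Suppose that $S_1, \ldots, S_6$ is an MSR subspace family of planes in a $6$-space $V$.
Extending scalars, we work over the algebraic closure $\Ff$ of $\Ff_q$.
By Lemma \ref{lem:inv}, two of the planes share at most a point, and no three have a common
point. Moreover, $g_j$ has no eigenvector in $S_j$, so its eigenspaces have dimension at
most $3$. As in \cite{Ihringer2023}, we treat three disjoint members by means of their regulus.

\begin{Lemma}\label{lem:disjoint}
  No three of the six planes are pairwise disjoint.
\end{Lemma}
\begin{proof}
  Suppose that $S_1,S_2,S_3$ are pairwise disjoint. We can write $V = \Ff^2 \otimes W$
  with $\dim W = 3$ such that $S_1, S_2, S_3$ are the planes $R_v := v \otimes W$ for
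  $v = (1,1), (1,0), (0,1)$. A map which fixes these three planes acts only on $W$, so
  $g_5 = 1 \otimes \gamma_5$ and $g_6 = 1 \otimes \gamma_6$. The eigenspaces of $g_5$ are
  twice as large as those of $\gamma_5$. Hence all eigenspaces of $\gamma_5$ are points.
  Recall that a matrix with this property commutes only with polynomials in itself.

  We claim that $S_4$ meets each $R_v$ in at most a point. This is clear for $S_2$ and
  $S_3$, so let $v = (1,c)$ with $c \neq 0$. On $V = S_2 \oplus S_3 = W \oplus W$ we have
  $g_1(w,w') = (Aw,Bw')$, and $A-B$ is invertible because $g_1S_1$ is disjoint from $S_1$.
  Therefore $g_1R_v$ is disjoint from $R_v$. So $S_4 \cap R_v$ and its image under $g_1$ are
  disjoint subspaces of $S_4$, which proves the claim.

  First assume that $S_4$ is disjoint from some $R_v$. Choose $v'$ independent of $v$. Then
  $S_4 = \{ v' \otimes w + v \otimes \phi w : w \in W \}$ for an endomorphism $\phi$ of $W$.
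  By the claim, all eigenspaces of $\phi$ are points. Since $g_5$ and $g_6$ fix $S_4$, both
  $\gamma_5$ and $\gamma_6$ commute with $\phi$. So they are polynomials in $\phi$ and
  commute with each other. Hence $g_6$ is a polynomial in $g_5$ and fixes $S_6$,
  a contradiction.

  Thus each $R_v$ meets $S_4$ in a point $\<v \otimes w_v\>$, and $w_v$ is an eigenvector of
  $\gamma_5$. There are infinitely many points $\<v\>$ and at most three eigenspaces.
  Hence $S_4$ contains $\Ff^2 \otimes w$ for some eigenvector $w$. Modulo this line, $S_4$ is
  spanned by a single tensor in $\Ff^2 \otimes (W/\<w\>)$. By the claim, this tensor has
  rank two. As $g_5$ maps it to a multiple of itself, $\gamma_5$ acts on $W/\<w\>$ as a
  scalar $\mu$. Then $\gamma_5 - \mu$ has rank at most one, so $\gamma_5$ has an eigenspace
  of dimension at least two. This is again a contradiction.
\end{proof}

\begin{Lemma}\label{lem:meeting}
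  No three of the six planes meet pairwise.
\end{Lemma}
\begin{proof}
  Suppose that $S_i \cap S_h = \<p_{ih}\>$ is a point for all distinct $i,h \leq 3$.
  These three points are distinct. They are not collinear, since their line would lie in
  $S_1 \cap S_2$. So they span a plane $U$, which meets each of $S_1,S_2,S_3$ in a line.
  The $5$-space $S_1+S_2$ contains $U$, and by Lemma \ref{lem:inv} it does not contain $S_3$.
  Hence the images of $S_1,S_2,S_3$ in $V/U$ are three independent points.

  The maps $g_4,g_5,g_6$ act diagonally on $U$ with respect to $p_{12},p_{13},p_{23}$.
  So there is a nontrivial relation $c_0 + c_4g_4 + c_5g_5 + c_6g_6 = 0$ on $U$, say with
  $c_4 \neq 0$. It shows that $g_4(U \cap S_4) \subseteq S_4$. Thus $S_4$ is disjoint from $U$.
  For $i \leq 3$, let $\<p_{i4}\>$ be the point of $S_4$ which has the same image in $V/U$ as
  $S_i$. The six vectors $p_{ih}$ form a basis of $V$, and $g_5$ and $g_6$ are diagonal with
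  respect to it.

  As $g_5$ fixes $S_6$, this plane is the sum of its intersections with the eigenspaces of
  $g_5$. These eigenspaces are fixed by $g_6$. By Lemma \ref{lem:inv} and
  $\dim S_6 = \dim(V)/2$, each of them meets $S_6$ in exactly half of its dimension.
  Therefore each eigenspace of $g_5$ is a line which meets $S_6$ in a point, and $g_6$ has
  two distinct eigenvalues on it. So the common eigenspaces of $g_5$ and $g_6$ are the six
  points $\<p_{ih}\>$. The planes $S_1, \ldots, S_4$ are fixed by both maps, so they are
  spanned by basis vectors, and we obtain
  \[ S_i = \< p_{ih} : 1 \leq h \leq 4,\ h \neq i \> \qquad (1 \leq i \leq 4), \]
  where $p_{ih} = p_{hi}$. From now on the indices $1,2,3,4$ play symmetric roles, and we view
  the $p_{ih}$ as the edges of the complete graph on them.

  The eigenspaces of $g_5$ split the six edges into three pairs. The plane $S_6$ is spanned by
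  three vectors whose supports are exactly these pairs. So $S_6$ meets $S_i$, $i \leq 4$, if and
  only if both edges of some pair contain the vertex $i$. In particular, $S_6$ meets at most
  three of $S_1, \ldots, S_4$. In the same way, the eigenspaces of $g_6$ give three pairs which
  describe $S_5$. No pair belongs to both $S_5$ and $S_6$.

  Suppose that some pair consists of opposite edges, say $p_{12} + cp_{34} \in S_6$ with
  $c \neq 0$. We have $g_1p_{34} = \mu p_{34}$ for some $\mu$. Then
  \[ (g_1-\mu)(p_{12} + cp_{34}) = (g_1 - \mu)p_{12} \]
  lies in $S_6 \cap S_2$, and it is nonzero because $p_{12} \in S_1$. By symmetry, $S_6$ meets
  all of $S_1, \ldots, S_4$, which is impossible.

  Hence each pair of $S_6$ consists of two edges at a common vertex. These three vertices are
  distinct, as a vertex lies on only three edges. The same holds for $S_5$. So some vertex
  carries a pair of each, and after relabeling
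  \[
    S_1 \cap S_5 = \< p_{12} + cp_{13} \>, \qquad S_1 \cap S_6 = \< p_{12} + c'p_{14} \>
  \]
  with $c, c' \neq 0$. Together with $\<p_{13}\>$ and $\<p_{14}\>$, these points form a
  projective frame of $S_1$, and $g_2$ fixes all four of them. So $g_2$ is a scalar on $S_1$,
  and $p_{12} \in S_2$ is an eigenvector of $g_2$. This is a contradiction.
\end{proof}

By Ramsey's theorem, any six planes contain three which are pairwise disjoint or three which
meet pairwise. So Lemma \ref{lem:disjoint}, Lemma \ref{lem:meeting} and Example \ref{ex:five}
prove Theorem \ref{thm:planes}.

We do not know whether the term $\log_r\log_r\ell$ in Corollary \ref{cor:asym} can be replaced
by a constant. It would already be interesting to decide whether $3\log_2(2m) - K_q(2m,2)$ is
bounded from above for odd $m$.

\end{document}
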